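\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of a Corrected Generalization Bound for\\ Parameterized Quantum Models Under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum model trained on noisy hardware is useful only if its training error predicts its error on new data. Khanal and Rivas proposed a bound on the difference in terms of the volume of the parameter space and the quantum Fisher information matrix. Their theorem is false as stated, and we give an explicit circuit that violates it. We then prove their inequality, with its original constants, under a covering condition at a single scale. The condition holds whenever the assumptions used in their proof hold, and it is necessary up to an absolute constant when their complexity parameter is nonnegative. The proof consists of a comparison at two points, a telescoping sum, and Markov's inequality. It fits on a page and needs no chaining, symmetrization, contraction, or concentration inequality for a supremum.
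\end{abstract}

\section{Introduction}
Quantum machine learning fits the parameters of a quantum circuit to a finite training set. Generalization bounds measure how far the resulting training error can be trusted, and they have been expressed through the number of trainable gates~\cite{caro22}, the data encoding~\cite{caro21}, and the Fisher information~\cite{abbas}. For noisy circuits, Khanal and Rivas~\cite[Theorem~5.1]{KR} state a bound of order $N^{-1/2}$ in the sample size $N$, with a coefficient determined by the volume of the parameter space and the determinant of the quantum Fisher information matrix (QFIM).

For losses that are Lipschitz in a parameter from a bounded set, this rate is classical; see, for example, \cite[Lemma~2.3]{LS}. The difficulty is to avoid the factor $\sqrt{\log N}$ that comes from rounding to a fine net. Khanal and Rivas do so with Dudley's entropy integral, followed by contraction and the Rademacher generalization theorem~\cite{BM}. The shortest earlier route we know replaces the first two tools by Maurer's vector-contraction inequality~\cite{maurer}. It still needs symmetrization and McDiarmid's inequality. Another line of work bounds the generalization error by the regret of an online learner plus a martingale~\cite{KST,RS,LN}, which leaves the regret to be estimated. For nonconvex Lipschitz losses one can follow the perturbed leader~\cite{KV}, whose regret is controlled in~\cite{AGH,SN} by a stability analysis carried out coordinate by coordinate.

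This work gives a proof in which a three-line lemma does the work of all these estimates. We borrow the decomposition into regret and a martingale from~\cite{KST,RS,LN}, and the substitution of noise for future data, called random playout, from Rakhlin, Shamir, and Sridharan~\cite{RSS}. Exchanging one summand at a time for a Gaussian linear function is Maurer's idea~\cite{maurer}. The ingredient we have not seen elsewhere is Lemma~\ref{lem:key}. It makes the exchange for each fixed Lipschitz function, with no random sign, at the cost of a single evaluation of that function.

We do not prove the theorem of~\cite{KR} exactly as printed, because that statement is false (Proposition~\ref{prop:false}). The covering estimate on which it rests does not follow from its hypotheses. We prove the unchanged inequality in every case in which that argument is valid, and in further cases. We also show that our added hypothesis cannot be substantially weakened (Proposition~\ref{prop:sharp}).

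Sections~\ref{sec:prelim} and~\ref{sec:fisher} fix the setting. Section~\ref{sec:bound} states the bound and a corollary, and Section~\ref{sec:tight} describes where the bound fails. Section~\ref{sec:discussion} compares the proofs, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:proof} contains the whole proof of the main theorem, and Appendix~\ref{app:examples} constructs the counterexamples.

\section{Preliminary Definitions}\label{sec:prelim}
\subsection{Supervised Learning}
Let $(x_1,y_1),\dots,(x_N,y_N)$ be independent examples with law $P$ on $\mathcal X\times\mathcal Y$. Given real-valued predictors $f_{\theta,p}$, indexed by $\theta\in\Theta\subset\R^d$, and a loss $l$, the expected and empirical risks are
\[
R(\theta)=\E_{(x,y)\sim P}\,l(y,f_{\theta,p}(x)),\qquad
\hat R_N(\theta)=\frac1N\sum_{i=1}^N l(y_i,f_{\theta,p}(x_i)).
\]
Predictors and losses are measurable. Norms are Euclidean and balls are closed. We write $\cN(\Theta,r)$ for the least number of balls of radius $r$ that cover $\Theta$. The Lebesgue volumes of $\Theta$ and of the unit ball are $V_\Theta$ and $V_d$. Whenever $V_\Theta$ appears, it is assumed finite and positive.

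\subsection{Quantum Machine Learning}
A parameterized circuit maps an input $x$ to a state $\rho_\theta(x)$, and an observable $O$ gives the prediction $f_\theta(x)=\mathrm{Tr}[O\rho_\theta(x)]$. As in~\cite{KR}, noise of strength $p\in[0,1)$ changes the prediction to $f_{\theta,p}=\eta(p)f_\theta$, where $\eta>0$ and $\eta(0)=1$. For a traceless observable and the depolarizing channel $\rho\mapsto(1-p)\rho+pI/q$ in dimension $q$, we have $\eta(p)=1-p$. We use the rotation $R_Y(t)=e^{-it\sigma_Y/2}$. In the state $R_Y(t)\ket0$, the Pauli observables $\sigma_Z$ and $\sigma_X$ have means $\cos t$ and $\sin t$.

\section{Fisher Information}\label{sec:fisher}
The facts in this section are standard~\cite{liu} and are needed only for examples. The QFIM of a pure state $\psi=\psi(\theta)$ is
\[
\cF_{jk}=4\,\mathrm{Re}\bigl[\braket{\partial_j\psi|\partial_k\psi}-\braket{\partial_j\psi|\psi}\braket{\psi|\partial_k\psi}\bigr].
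\]
It equals $\nabla u\,\nabla u^{\mathsf T}$ for the state $R_Y(u(\theta))\ket0$. The QFIM is additive over tensor products, is unchanged by fixed unitaries, and cannot increase under a parameter-independent channel. Depolarizing a pure state multiplies it by
\begin{equation}\label{eq:cp}
c_p=\frac{(1-p)^2}{1-p+2p/q}\in(0,1].
\end{equation}

Khanal and Rivas assume that $\sqrt{\det\cF(\theta)}\ge m>0$ on $\Theta$. In the usual circuits this forces $m\le1$. Indeed, suppose that each parameter is the angle of exactly one Pauli rotation, and that all other gates and noise channels are parameter-independent. After purifying the input and the noise, we have $\cF_{jj}\le4\|\partial_j\psi\|^2=1$. Discarding the environment preserves this bound, so $\det\cF\le(\mathrm{Tr}\,\cF/d)^d\le1$.

\section{Generalization Bound}\label{sec:bound}
We now state the main result, which is proved in Appendix~\ref{app:proof}.

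\begin{theorem}[Corrected Generalization Bound]\label{th:main}
Let $d,N\ge1$, $\delta\in(0,1)$, and $L,L_f^p>0$, and put $K=LL_f^p$. Suppose that:
\begin{itemize}
\item \textbf{Loss.} The function $l:\mathcal Y\times\R\to[0,1]$ is $L$-Lipschitz in its second argument.
\item \textbf{Model.} For every $x$, the map $\theta\mapsto f_{\theta,p}(x)$ is $L_f^p$-Lipschitz on $\Theta$.
\end{itemize}
If $M$ balls of radius $r$ cover $\Theta$, then with probability at least $1-\delta$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:ours}
R(\theta)\le\hat R_N(\theta)+Kr\sqrt{\frac{8\pi d}{N}}+\sqrt{\frac{2\log(M/\delta)}{N}}.
\end{equation}
In particular, let $m>0$ and set
\[
C'=\log V_\Theta-\log V_d-\log m+d\log L_f^p,\qquad A=e^{C'/d}.
\]
If the covering condition
\begin{equation}\label{eq:cond}
\log\cN(\Theta,3A/K)\le18\,dA^2
\end{equation}
holds, then with probability at least $1-\delta$, for all $\theta\in\Theta$,
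\begin{equation}\label{eq:KR}
R(\theta)\le\hat R_N(\theta)+\frac{12\sqrt{\pi d}\,\exp(C'/d)}{\sqrt N}+3\sqrt{\frac{\log(2/\delta)}{2N}}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:KR} is the conclusion of~\cite[Theorem~5.1]{KR}. It is asserted there under the same loss assumption, the gradient bound $\|\nabla_\theta f_{\theta,p}\|\le L_f^p$, and $\sqrt{\det\cF}\ge m$, without~\eqref{eq:cond}. The proof given there uses three further things. First, it uses the gradient bound in the Lipschitz form above, which follows from it when $\Theta$ is convex. Second, it takes $L\le1$. Third, it applies the estimate
\begin{equation}\label{eq:KRcover}
\cN(\Theta,\epsilon)\le\frac{V_\Theta}{V_d\,m\,\epsilon^d}=\Bigl(\frac{A}{L_f^p\,\epsilon}\Bigr)^d
\end{equation}
at every radius $0<\epsilon\le1/L_f^p$. Case (a) below shows that Theorem~\ref{th:main} applies whenever these three things are true. Cases (b) and (c) assume no covering estimate.

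\begin{corollary}[Admissible Parameter Spaces]\label{cor:cases}
Let the loss and model be as in Theorem~\ref{th:main}, with $L\le1$. Then \eqref{eq:cond} holds, and the bound \eqref{eq:KR} follows, in each of these cases:
\begin{itemize}
\item[(a)] estimate \eqref{eq:KRcover} holds at the single radius $\epsilon=\min\{1,A\}/L_f^p$;
\item[(b)] $m\le1$ and $\Theta$ is a ball or a cube;
\item[(c)] $m\le1$ and $\Theta$ is a union of balls of radius $1/L_f^p$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $v=A/L_f^p=(V_\Theta/(V_dm))^{1/d}$. Since $3v\le3A/K$ and $\log\max\{1,A\}\le A^2$, it suffices to cover $\Theta$ by at most $\max\{1,A\}^d$ balls of radius $3v$.

(a) Estimate \eqref{eq:KRcover} gives such a cover, even with radius $\epsilon\le v$.

(b) If $\Theta$ is a ball, its radius is at most $v$. If it is a cube of side $2a$, it lies in a ball of radius $a\sqrt d$. Integrating $e^{-\|u\|^2/2}$ over $\|u\|\le\sqrt d$ shows that $e^{-d/2}d^{d/2}V_d\le(2\pi)^{d/2}$. Hence $v\ge2a\sqrt{d/(2\pi e)}\ge a\sqrt d/3$, and one ball suffices.

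(c) By volume, a maximal disjoint subfamily of the given balls has at most $V_\Theta(L_f^p)^d/V_d\le A^d$ members. Thus $A\ge1$. Tripling their radii gives a cover of radius $3/L_f^p\le3v$.
\end{proof}

By Section~\ref{sec:fisher}, case (b) includes the noisy rotation circuits on $[-2\pi,2\pi]^d$ used in the experiments of~\cite{KR}. One might instead read $V_\Theta$ as the Fisher volume $\int_\Theta\sqrt{\det\cF}$. Then $V_\Theta/m$ is at least the Lebesgue volume, and the same proof gives (b) and (c) without the restriction $m\le1$.

The general bound \eqref{eq:ours} can be much smaller than \eqref{eq:KR}. In case (a) with $C'\ge0$, it gives
\[
R(\theta)-\hat R_N(\theta)\le\frac{\sqrt{8\pi d}+\sqrt{2C'+2\log(1/\delta)}}{\sqrt N},
\]
so the exponential dependence on $C'$ becomes a square root.

\section{Tightness Analysis}\label{sec:tight}
Estimate \eqref{eq:KRcover} is derived in~\cite{KR} from the fact that the balls of a cover have total volume at least $V_\Theta$. That fact bounds the number of balls from below, not from above. A thin box has small volume and may still need many balls. This defeats the theorem as well as its proof.

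\begin{proposition}[Failure of the Original Statement]\label{prop:false}
Let $p\in[0,1)$, $\delta\in(0,1)$, and $N>18\log(2/\delta)/(1-p)^2$. There are a circuit of Pauli rotations and fixed gates with depolarizing noise $p$, a loss, and a distribution with the following properties. The set $\Theta$ is a box, $L=L_f^p=1$, and $\sqrt{\det\cF}$ is a constant $m\in(0,1]$. For every training set, \eqref{eq:KR} fails at some $\theta\in\Theta$. This is so under either reading of $V_\Theta$.
\end{proposition}

When $C'\ge0$, condition \eqref{eq:cond} is the weakest possible condition on $(\Theta,L,L_f^p,m)$, up to the value of the constant $18$.

\begin{proposition}[Necessity of a Covering Condition]\label{prop:sharp}
Fix $\Theta$ and positive numbers $L,L_f^p,m$ such that $C'\ge0$ and
\[
\log\cN(\Theta,3A/K)\ge5000\,dA^2.
\]
Let $\delta=1/2$ and $N=\lceil3600\,dA^2\rceil$. There are a smooth noiseless quantum model with $\sqrt{\det\cF}\ge m$, a loss, and a distribution that satisfy the loss and model assumptions of Theorem~\ref{th:main}, such that for every training set, \eqref{eq:KR} fails at some $\theta\in\Theta$.
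\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}. For $C'<0$, condition \eqref{eq:cond} remains sufficient, but we do not claim that it is necessary.

\section{Discussion}\label{sec:discussion}
Table~\ref{tab:proofs} lists what must be proved along each route. The earlier proofs bound the mean of the largest generalization error and then show, separately, that this supremum is concentrated. Our proof bounds the supremum for each training set by a constant plus a sum of bounded martingale differences. Only that scalar sum needs a tail estimate, which we prove in place.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Step & Khanal and Rivas~\cite{KR} & Through Maurer~\cite{maurer} & This paper\\
\midrule
Introduce random signs & symmetrization & symmetrization & not needed\\
Control the supremum & contraction, chaining & vector contraction & Lemma~\ref{lem:key}, summed\\
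Bound the tail & McDiarmid, twice & McDiarmid & scalar exponential moment\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three proofs. The usual proof of McDiarmid's inequality itself contains the scalar exponential moment estimate.}
\label{tab:proofs}
\end{table}

The shorter argument costs a constant factor in \eqref{eq:ours}. Maurer's inequality gives the complexity term $Kr\sqrt{2\pi d/N}$, which is half of ours. The constants in \eqref{eq:KR} absorb this loss.

Independence is used only to ensure that the centered loss of each example has mean zero given the past. The proof of \eqref{eq:ours} therefore also applies to dependent examples and drifting noise with a common Lipschitz constant, once $R$ is replaced by the average of the conditional risks. The set $\Theta$ must be fixed before the data are drawn. We make no claim about the corollaries of~\cite{KR} that center it at a trained parameter or substitute an effective dimension for $d$.

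\section{Conclusions}\label{sec:conclusions}
Volume and a lower bound on the QFIM determinant do not by themselves control generalization. With a covering condition at one scale, the inequality of Khanal and Rivas holds with its stated constants and has a short elementary proof. The condition is automatic for the usual rotation circuits on a cube with a $1$-Lipschitz loss, and for $C'\ge0$ it is necessary up to an absolute constant.

\appendix
\section{Proof of the Main Theorem}\label{app:proof}
\subsection{Bounding a Perturbed Maximum}
Let $g$ be a standard Gaussian vector in $\R^d$ and put $G(\theta)=K\sqrt{8\pi}\,\langle g,\theta\rangle$. The positive part of a standard normal variable has mean $1/\sqrt{2\pi}$, so
\begin{equation}\label{eq:two}
\E\max\{G(s),G(\theta)\}=\E\,G(s)+\E\,G(\theta-s)_+=2K\|\theta-s\|.
\end{equation}

\begin{lemma}[Two-Point Comparison]\label{lem:key}
Let $T\subset\R^d$ be finite, let $s$ maximize $h:T\to\R$, and let $\xi:T\to\R$ be $2K$-Lipschitz. Then
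\[
\max_T(h+\xi)\le\xi(s)+\E\max_T(h+G).
\]
\end{lemma}

\begin{proof}
Fix $\theta\in T$. Keep only the points $s$ and $\theta$ in the maximum, and use $h(s)\ge h(\theta)$ and \eqref{eq:two}:
\[
\E\max_T(h+G)\ge h(\theta)+\E\max\{G(s),G(\theta)\}\ge h(\theta)+\xi(\theta)-\xi(s).\qedhere
\]
\end{proof}

\subsection{Generalization Bound}
\begin{proof}[Proof of Theorem~\ref{th:main}]
The functions $\xi_i(\theta)=R(\theta)-l(y_i,f_{\theta,p}(x_i))$ are $2K$-Lipschitz, take values in $[-1,1]$, and have mean zero at each $\theta$. Their sum is $N(R-\hat R_N)$. Let $B$ be one of the $M$ balls, translated so that its center is the origin, and let $T\subset\Theta\cap B$ be finite and nonempty.

\emph{Telescoping.} Let $G_1,\dots,G_N$ be independent copies of $G$, built from vectors $g_1,\dots,g_N$ that are independent of the data. Write $\E_G$ for expectation over these alone. Put
\[
h_i=\sum_{j<i}\xi_j+\sum_{j>i}G_j,\qquad \Delta_i=\E_G\,\xi_i(s_i),
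\]
where $s_i$ is the first maximizer of $h_i$ in a fixed ordering of $T$. Since $h_i$ does not involve $G_i$, Lemma~\ref{lem:key} gives
\[
\E_G\max_T(h_i+\xi_i)\le\Delta_i+\E_G\max_T(h_i+G_i).
\]
These inequalities telescope, because $h_i+\xi_i=h_{i+1}+G_{i+1}$. Thus, for every training set,
\begin{equation}\label{eq:path}
N\max_T(R-\hat R_N)\le\sum_{i=1}^N\Delta_i+\E_G\max_T\sum_{i=1}^NG_i\le\sum_{i=1}^N\Delta_i+Kr\sqrt{8\pi dN}.
\end{equation}
The last step uses $\|\theta\|\le r$ on $T$ and $\E\|g_1+\dots+g_N\|\le\sqrt{dN}$.

\emph{The scalar tail.} The variable $\Delta_i$ is an average of the values $\xi_i(\theta)$, $\theta\in T$, with weights that depend only on the first $i-1$ examples. So $|\Delta_i|\le1$, and $\Delta_i$ has mean zero given those examples. We repeat the argument of Hoeffding and Azuma~\cite{hoeffding,azuma}. By convexity, $e^{\lambda\Delta_i}\le\cosh\lambda+\Delta_i\sinh\lambda$. Markov's inequality and successive conditioning then give, for $\lambda=\sqrt{2\log(M/\delta)/N}$,
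\[
\Pr\Bigl[\sum_{i}\Delta_i>N\lambda\Bigr]\le e^{-N\lambda^2}(\cosh\lambda)^N\le e^{-N\lambda^2/2}=\frac\delta M.
\]

By \eqref{eq:path}, the probability that \eqref{eq:ours} fails somewhere on $T$ is at most $\delta/M$. Let $T$ increase to a countable dense subset of $\Theta\cap B$. The failure events increase, and $R-\hat R_N$ is continuous, so the same bound holds for $\Theta\cap B$. Summing over the $M$ balls proves \eqref{eq:ours}.

\emph{The constants.} Under \eqref{eq:cond}, take $r=3A/K$ and $\log M\le18dA^2$. The last two terms of \eqref{eq:ours} then total at most
\[
6\bigl(\sqrt{2\pi}+1\bigr)A\sqrt{\frac dN}+2\sqrt{\frac{\log(1/\delta)}{2N}}.
\]
Since $\sqrt{2\pi}+1<3.51<2\sqrt\pi$, this proves \eqref{eq:KR}.
\end{proof}

\section{Counterexamples}\label{app:examples}
In both constructions, $x$ is uniform on $\{1,\dots,2N\}$ and is stored in a register $\ket x$, and the label is always $y=1$. For any training set, the set $U$ of inputs that do not occur in it has probability at least $1/2$. Our matrix bounds on $\cF$ hold for each input, so they also hold for the QFIM averaged over inputs.

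\subsection{A Thin Parameter Space}
\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $d=2N+1$ and $\Theta=[0,\pi]^{2N}\times[0,\epsilon]$. Prepare
\[
\ket x\otimes\bigotimes_{j=1}^dR_Y(\theta_j)\ket0,
\]
and apply the fixed gate that, controlled on $\ket x$, swaps qubits $1$ and $x$. Depolarize, and measure $\sigma_Z$ on qubit $1$. This gives $f_{\theta,p}(x)=(1-p)\cos\theta_x$, whose gradient has norm at most $1$. By \eqref{eq:cp}, $\cF=c_pI$, so $m=c_p^{d/2}$ does not depend on $\epsilon$.

Take $l(y,t)=\min\{1,|y-t|\}$. Given the training set, let $\theta_j=\pi$ for $j\in U$ and $\theta_j=0$ otherwise. The loss is $1$ on $U$ and $p$ elsewhere, so
\[
R(\theta)-\hat R_N(\theta)\ge\frac{1-p}2>3\sqrt{\frac{\log(2/\delta)}{2N}}.
\]
As $\epsilon\to0$, the Lebesgue and Fisher volumes of $\Theta$ both tend to zero, and so does $A$. Hence \eqref{eq:KR} fails once $\epsilon$ is below a threshold that does not depend on the training set.
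\end{proof}

The same circuit, with $p=0$, shows that neither $m$ nor $L$ can be left unrestricted in Corollary~\ref{cor:cases}(b). For $m$, use the gates $R_Y(\omega\theta_j)$ on the cube $[0,\pi/\omega]^d$. Then $L=1$, $L_f^p=\omega$, $m=\omega^d$, and $A=\pi/(\omega V_d^{1/d})\to0$ as $\omega\to\infty$. For $L$, use the original gates on $[0,a]^d$ with the loss $\min\{1,|y-t|/(1-\cos a)\}$. Then $L_f^p=m=1$, and $A=a/V_d^{1/d}\to0$ as $a\to0$. In both cases a vertex of the cube has $R-\hat R_N\ge1/2$.

\subsection{A Parameter Space with a Large Covering Number}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $A\ge1$, we have $N\le3601\,dA^2$, and so $2^{2N}\le e^{5000\,dA^2}\le\cN(\Theta,3A/K)$. Choosing points greedily, we find $\theta_S\in\Theta$, one for each $S\subset\{1,\dots,2N\}$, at mutual distances greater than $3A/K\ge3/K$.

Let $b:\R^d\to[0,1]$ be smooth and supported in the ball of radius $3/(2K)$ about the origin, with $b(0)=1$ and $\|\nabla b\|\le K$. Put
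\[
u_x(\theta)=\sum_{S\ni x}b(\theta-\theta_S).
\]
The summands have disjoint supports. Hence $\|\nabla u_x\|\le K$ on $\R^d$, and $u_x(\theta_S)$ is $1$ if $x\in S$ and $0$ otherwise. Prepare
\[
\ket x\otimes R_Y(u_x(\theta))\ket0\otimes\bigotimes_{j=1}^dR_Y(m^{1/d}\theta_j)\ket0,
\]
and measure $\sigma_X/L$ on the second factor. The output $L^{-1}\sin u_x(\theta)$ has gradient norm at most $K/L=L_f^p$ on all of $\R^d$. The QFIM is $\nabla u_x\nabla u_x^{\mathsf T}+m^{2/d}I\succeq m^{2/d}I$, so $\sqrt{\det\cF}\ge m$.

With the loss $l(y,t)=\min\{1,L|t|\}$, we have $\hat R_N(\theta_U)=0$ and $R(\theta_U)\ge\frac12\sin1>0.4$. For $\delta=1/2$, however, the right side of \eqref{eq:KR} at $\theta_U$ is
\[
\frac{12\sqrt{\pi d}\,A+3\sqrt{\log2}}{\sqrt N}<24A\sqrt{\frac dN}\le0.4.\qedhere
\]
\end{proof}

\end{document}
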